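# On the Marginal Regret of Adaptive Methods: The Best Proximal Function Is Not Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive algorithms such as AdaGrad, AMSGrad and AMX are designed through regret bounds. These bounds require a nondecreasing proximal function and control an average of the iterates, whereas practitioners use the last iterate. We show that a suitable diagonal proximal function gives the last iterate the optimal adaptive rate $\tilde O(\sum_i G_i/\sqrt T)$ in stochastic convex optimization, where $G_i$ is an unknown bound on the $i$-th gradient coordinate. No momentum, averaging or knowledge of the horizon is needed. The design extends marginal regret bound minimization by one decay factor that is shared by all coordinates and may exceed one. We then prove that no deterministic nondecreasing diagonal design has the same guarantee, however it uses the past gradients. In quasi-polynomial dimension, each such design is slower by a power of $T$.

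## 1 Introduction

Adaptive methods scale each coordinate of the gradient by its own step size. If the $i$-th coordinate is bounded by an unknown $G_i$, the average iterate of AdaGrad has error $O(\sum_i G_i/\sqrt T)$ on a unit box (Duchi et al., 2011; McMahan & Streeter, 2010). This improves on the bound for stochastic gradient descent (SGD) by a factor of up to $\sqrt d$. Since Reddi et al. (2018) traced the divergence of Adam to step sizes that can grow, it has been standard to require a nondecreasing proximal function.

The paper *On the Marginal Regret Bound Minimization of Adaptive Methods*, which we call the AMX paper, asks whether there is a best proximal function and whether its design can improve the convergence rate. It minimizes each increment of the regret bound under the monotonicity constraint, and arrives at the running-maximum rule AMX.

We study these questions for the increment of the regret itself. For a fixed objective, this *marginal regret* is $f(x_T)-f(x^*)$, the error of the last iterate. Our contributions are as follows.

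- We show that small marginal regret bounds control the last iterate, and that reweighting the rounds is a way to keep them small.
- We give an algorithm, Shared-Decay AMX, whose last iterate has error $\tilde O(\sum_iG_i/\sqrt T)$ at every time $T$, with high probability. This is optimal up to logarithms. The same algorithm has error $\tilde O(\sqrt\tau/T)$ if the gradients decay after time $\tau$, and $\tilde O(1/T)$ on smooth noiseless problems.
- We prove a lower bound for all deterministic nondecreasing diagonal proximal functions, including those that couple the coordinates arbitrarily. Their error is $\Omega(T^{-7/15})$ in a setting where ours is $\tilde O(T^{-1/2})$. Those with $\tilde O(\sqrt T)$ regret have error $\tilde\Omega(T^{-7/16})$ on a fixed convex function with exact subgradients.

## 2 Background

**Notation.** Products, quotients, absolute values, maxima and inequalities of vectors are coordinate-wise. We write $v_+=\max(v,0)$ and $\|v\|_Q^2=\sum_iQ_iv_i^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(dT)$.

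**Adaptive Update.** The domain is $\mathcal X=[0,1]^d$, and $\Pi$ is the projection onto it. Other boxes reduce to this one by scaling. Mirror descent with a diagonal quadratic proximal function is

$$x_{t+1}=\Pi\,(x_t-g_t/H_t),\qquad x_1=0,\tag{1}$$

where $H_t\in(0,\infty)^d$ includes the step size. A *design* is any deterministic rule that computes $H_t$ from $d$ and $g_1,\dots,g_t$. It is *monotone* if $H_t\ge H_{t-1}$ always holds. This is the constraint in Theorem 2.1 of the AMX paper. The proximal functions of AdaGrad, AMSGrad and AMX all satisfy it. Up to a constant factor, AMX with $c_t=1$ is

$$H_t=\max\big(H_{t-1},\sqrt t\,|g_t|\big).\tag{AMX}$$

**Stochastic Framework.** Let $\mathbb E_t$ be expectation given the history before round $t$. An *instance at time $T$* consists of a continuous convex function $f$ on $\mathcal X$, with minimizer $x^*$, and gradients such that

$$\mathbb E_t\,g_t\in\partial f(x_t)\qquad\text{for }T/2\le t\le T.\tag{2}$$

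The choice of subgradient may depend on time. Gradients before time $T/2$ need not be related to $f$, so (2) covers both a fixed objective and an online problem whose losses have settled. We call an instance, or a gradient sequence, *normalized* if $|g_{t,i}|\le G_i$ for all $t$, for some numbers with $\sum_iG_i\le1$.

For a given design, $\mathcal E_d(T)$ is the supremum of $\mathbb Ef(x_T)-f(x^*)$ over normalized instances. Every method has $\mathcal E_d(T)\ge c/\sqrt T$, even for $d=1$ (Nemirovski & Yudin, 1983). For linear losses, the regret is $R(T)=\max_{z\in\mathcal X}\sum_{t\le T}\langle g_t,x_t-z\rangle$.

**Earlier Results on the Last Iterate.** The last iterate of SGD loses only logarithms against the average (Shamir & Zhang, 2013; Harvey et al., 2019). The best horizon-free schedule has rate $\Theta(\sqrt{\ln T/T})$ in Euclidean geometry (Kornowski & Shamir, 2026), which gives $\mathcal E_d(T)=\tilde O(\sqrt{d/T})$.

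AdaGrad behaves worse. Preobrazhenskaia et al. (2026) prove a tight $T^{-1/4}$ rate for its scalar version with a base step tuned to the horizon, and list the coordinate-wise and stochastic cases as open. Ou & Wang (2026) show that its stochastic last iterate has no uniform rate. Vaswani et al. (2026) separate RMSProp and Adam from AdaGrad and AMSGrad on the logistic loss, under restrictions on the step size.

The adaptive rate is already attainable by other means. One can use a known horizon (Defazio et al., 2023), or query gradients at running averages, which amounts to momentum tending to one (Cutkosky, 2019a; Li et al., 2022). To our knowledge, it was not known whether the proximal function in (1) can achieve it alone.

## 3 The Motivation: From Marginal Bounds to the Last Iterate

Give round $t$ a weight $w_t>0$, put $\beta_t=w_{t-1}/w_t$, and suppose that $H_t\ge\beta_tH_{t-1}$. The usual telescoping argument in the metric $w_tH_t$ gives, for every $j\le T$,

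$$\sum_{t=j}^Tw_t\langle g_t,x_t-x_j\rangle\le\sum_{t=j}^Tw_t\Delta_t,\qquad \Delta_t=\frac12\|H_t-\beta_tH_{t-1}\|_1+\frac12\sum_i\frac{g_{t,i}^2}{H_{t,i}}.\tag{3}$$

For $\beta_t=1$, the quantity $\Delta_t$ is the marginal regret bound of the AMX paper, up to constants and with distances replaced by the diameter. The next proposition shows why we want every $\Delta_t$ to be small. It is a weighted form of the comparison with earlier iterates used by Shamir & Zhang (2013).

**Proposition 3.1** *Let $\gamma>0$, let $F_k,\dots,F_T$ satisfy $F_{t+1}\le F_t+\gamma$, and put $W_j=\sum_{t=j}^Tw_t$. Suppose that $\sum_{t=j}^Tw_t(F_t-F_j)\le\gamma W_j$ whenever $F_j=\min_{t\ge j}F_t$. Then*

$$F_T\le\min_{k\le t\le T}F_t+3\gamma\big(1+\log_2(W_k/w_T)\big).$$

*Proof.* Start with an index $j$ that minimizes $F$. Let $j'$ be the last index with $F_{j'}\le F_j+2\gamma$, and stop if $j'=T$. Otherwise the hypothesis gives $W_{j'+1}\le W_j/2$. Replace $j$ by a minimizer of $F$ on $[j'+1,T]$ and repeat. Each replacement raises $F_j$ by at most $3\gamma$ and at least halves $W_j$, while $W_j\ge w_T$ throughout. ∎

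We therefore aim for $\Delta_t=\tilde O(1/\sqrt t)$. AMX limits each coordinate's step to $1/\sqrt t$, which controls the second term of $\Delta_t$. However, when a previously small gradient coordinate becomes large, its first term can be of order $\sqrt t$.

The free parameter $\beta_t$ removes this cost. A value $\beta_t>1$ slows all coordinates by the same factor. Later values $\beta_t<1$ restore their speed while the lagging coordinates of $H_t$ catch up. We choose the smallest $\beta_t$ that keeps the first term within a budget. Balancing terms of a regret bound round by round is a familiar way to set a learning rate (see Ito et al., 2024). Here it sets the weight of the round.

## 4 A New Adaptive Algorithm: Shared-Decay AMX

With noisy gradients, $\beta_t$ has to be fixed before $g_t$ is seen. Algorithm 1 computes it from the previous AMX state $a_{t-1}$, and then caps the step. The cap is related to the gradient clipping of Cutkosky (2019b). We use

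$$\rho_t=1/\sqrt t,\qquad L_t=256\ln^2(8dt),\qquad \delta_t=\min(1/2,\;L_t\rho_t).$$

---

**Algorithm 1** Shared-Decay AMX

**Input:** $\varepsilon>0$. **Initialize** $a_0=q_0=\varepsilon\mathbf 1$. **For** $t=1,2,\dots$

1. $u_t=a_{t-1}+(\|a_{t-1}\|_1/d)\,\mathbf 1$
2. $\beta_t=\min\{\beta\ge1-\rho_t:\ \|(u_t-\beta q_{t-1})_+\|_1\le\delta_t\|u_t\|_1\}$
3. $b_t=(u_t-\beta_tq_{t-1})_+$ and $q_t=\beta_tq_{t-1}+\rho_tb_t$
4. Observe $g_t$ and set $a_t=\max(a_{t-1},\sqrt t\,|g_t|)$
5. $H_t=\max(q_t,\sqrt t\,|g_t|)$ and $x_{t+1}=\Pi(x_t-g_t/H_t)$

---

The algorithm stores $O(d)$ numbers. Line 2 is a scalar piecewise linear problem and takes $O(d\log d)$ time by sorting.

**Theorem 4.1** *Consider an instance at time $T$. Let $A_1,\dots,A_d\ge\varepsilon$ be numbers such that $|g_{t,i}|\le A_i/\sqrt t$ almost surely for all $t\le T$. For every $p\in(0,1)$, with probability at least $1-p$, Algorithm 1 satisfies*

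$$f(x_T)-f(x^*)\le C\ln^3\!\Big(\frac{8dT}{p}\Big)\,\frac{\sum_iA_i}{T}.\tag{4}$$

The proof is in Appendix A. The algorithm does not know $T$, $p$ or the $A_i$, and $\varepsilon$ can be arbitrarily small at no cost.

**Corollary 4.1** *Algorithm 1 has the following guarantees.*

1. *If $|g_{t,i}|\le G_i\min(1,\sqrt{\tau/t})$ for all $t\le T$, then*
$$\mathbb Ef(x_T)-f(x^*)\le C\ln^3(8dT)\,\frac{\sqrt\tau\sum_iG_i+d\varepsilon}{T}.$$
*In particular, $\mathcal E_d(T)\le C\ln^3(8dT)/\sqrt T$ when $\varepsilon\le1/d$.*
2. *If $g_t=\nabla f(x_t)$ and $g_{t,i}^2\le2M_i(f(x_t)-f(x^*))$ for all $t$, then*
$$f(x_T)-f(x^*)\le C\ln^6(8dT)\,\frac{(\sum_i\sqrt{M_i})^2+d\varepsilon}{T}.$$

The second condition holds if $f$ is $M_i$-smooth along coordinate $i$ on $\mathbb R^d$ and has a global minimizer in $\mathcal X$. The first part is a round-by-round counterpart of the $\tilde O(\sqrt\tau)$ regret bound in the AMX paper.

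**Example.** Let the $G_i$ be an unknown permutation of $1,\frac12,\dots,\frac1d$. The last-iterate bound for SGD is $\tilde O(\sqrt{d/T})$, and the bound for Algorithm 1 is $\tilde O(1/\sqrt T)$.

## 5 Monotone Proximal Functions Are Slower

Algorithm 1 couples the coordinates, and it lets $H_t$ decrease. We now show that no amount of coupling can replace the second feature.

**Theorem 5.1** *There are absolute constants $C$ and $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ be a power of two, let $\lambda^8\le B\le T$, and let $d\ge\exp(C\ln^5\lambda)$. For every monotone design, at least one of the following holds.*

*(a) There is a convex function $f$, with a normalized sequence of exact subgradients from round 1 on, such that $f(x_t)-f(x^*)\ge\lambda/B$ for some $t\in[T/2,T]$.*

*(b) There is a normalized sequence of linear losses, equal to one function $f$ after round $T$, such that $R(3T)\ge B/32$ and $f(x_{3T})-f(x^*)\ge B/(32T)$.*

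The proof is in Appendix B. Case (b) arises when $\|H_t\|_1$ exceeds $B$, since a monotone design then stays slow. Otherwise, the adversary moves a group of coordinates at increasing speeds and discards those on which $H_t$ grows. A long step into a new region can be punished at once, so the design must eventually raise $H_t$ on coordinates that have already moved. These can then receive a large gradient in the opposite direction while hardly moving. Such gradients allow a convex function to be higher at the current iterate than at earlier ones. Repeating this at all time scales makes the objective rise steadily.

**Corollary 5.1** *Every monotone design satisfies the following.*

1. *If $T$ is large and $d\ge\exp(C\ln^5T)$, then $\max_{T/2\le t\le3T}\mathcal E_d(t)\ge cT^{-7/15}$.*
2. *For such $T$ and $d$, suppose that $R(3T)\le\alpha\sqrt T$ on all normalized sequences, where $1\le\alpha\le\sqrt T/33$. Then (a) holds with error at least $c(\alpha\sqrt T)^{-7/8}$.*
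3. *For every large fixed $d$, $\limsup_{T\to\infty}\sqrt T\,\mathcal E_d(T)\ge\exp(c\ln^{1/5}d)$.*

*Proof.* Take $B=T^{8/15}$ for the first claim and $B=33\alpha\sqrt T$ for the second, with $\lambda$ the largest power of two not exceeding $B^{1/8}$. For the third, take the largest $\lambda$ allowed by $d$ and $B=\sqrt{\lambda T}$. ∎

In dimension $d=\lceil\exp(C\ln^5T)\rceil$, Algorithm 1 has error $O(T^{-1/2}\ln^{15}T)$ throughout $[T/2,3T]$. Its worst-case error is therefore polynomially smaller than that of every monotone design.

## 6 Conclusion

For the last iterate, a diagonal proximal function that is optimal up to logarithms exists. It comes from controlling the marginal regret bound, and it necessarily violates the usual monotonicity constraint.

The results have limits. They concern boxes and bounded gradients, their constants are large, and we make no empirical claim. The lower bound covers deterministic designs without momentum, and we do not claim that its exponents are sharp. It leaves open a monotone design that gives up both small regret and recovery from an earlier change of objective.

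## References

*On the marginal regret bound minimization of adaptive methods.* Manuscript (the AMX paper).

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. STOC, 2003.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019a.

A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019b.

A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.

S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. arXiv:2403.00715, 2024.

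G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

X. Li, M. Liu, F. Orabona. On the last iterate convergence of momentum methods. ALT, 2022.

H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

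S. Vaswani, Y. Sun, R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.

## A Proofs for Section 4

**Further Notation.** Put

$$A=\sum_iA_i,\quad \sigma=\sqrt{2/T},\quad G=\sigma A,\quad \Lambda=\ln(8dT),\quad \ell=\ln(8dT/p),\quad \gamma=\ell^2\sigma G.$$

Let $F_t=f(x_t)-f(x^*)$, and let $\mathcal T$ be the set of integers in $[T/2,T]$. We must show that $F_T\le C\ell\gamma$.

Convexity gives $F_T\le\|\mathbb E_Tg_T\|_1\le A/\sqrt T$. This proves (4) when $\sqrt T<3L_T$, so we assume $\sqrt T\ge3L_T=768\Lambda^2$. For $t\in\mathcal T$ we then have

$$\rho_t\le\sigma\le\tfrac12,\qquad \delta_t=L_t\rho_t\ge64\Lambda^2/\sqrt T,\qquad\|g_t\|_1\le G,\qquad\|x_{t+1}-x_t\|_\infty\le\sigma.$$

Let $U_t=\|u_t\|_1$. The vectors $u_t$ are nondecreasing, and $U_t\le2A$. Since $\delta_t<1$, every $\beta_t$ is positive. Define $w_t=\prod_{k\le t}\beta_k^{-1}$ and $Q_t=w_tq_t$. These are determined before $g_t$ is drawn, and

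$$Q_t-Q_{t-1}=w_t\rho_tb_t\ge0,\qquad\text{with }\ \rho_t\|b_t\|_1\le2L_T\sigma G\le C\gamma\ \text{ for }t\in\mathcal T.\tag{5}$$

Call round $t$ *tight* if $\|b_t\|_1=\delta_tU_t$. In every other round, $\beta_t=1-\rho_t$.

### A.1 Growth of the Weighted Proximal Function

**Lemma A.1** *For all $t\ge1$ and all $i,j$, we have $q_{t,i}\le2d\,q_{t,j}$ and $U_t/2\le\|q_t\|_1\le2d^2U_t$.*

*Proof.* The set of positive vectors with $v_i\le2dv_j$ for all $i,j$ contains $q_0$ and every $u_t$. It is closed under positive scaling, sums and maxima. The first claim follows from

$$q_t=(1-\rho_t)\beta_tq_{t-1}+\rho_t\max(\beta_tq_{t-1},u_t).$$

Next, $\|q_t\|_1\ge U_t-\|b_t\|_1\ge U_t/2$.

For the upper bound it suffices to show $\min_iq_{t,i}\le U_t$. If some $b_{t,i}>0$, then $q_{t,i}\le u_{t,i}\le U_t$. Otherwise the round is not tight, so $q_t\le q_{t-1}$. Induction from $\varepsilon\le U_1$ completes the proof. ∎

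**Lemma A.2** *If an interval $[k,N]\subseteq\mathcal T$ contains at least $T/(4\Lambda)$ rounds and $U_N\le2U_k$, then $\|Q_N\|_1\ge2\|Q_k\|_1$.*

*Proof.* Suppose not, and let $m=\lceil2\Lambda\sqrt T\rceil$. Our assumption on $T$ gives $m<T/(8\Lambda)$, so $k+m\le N$.

Some round in $(k,k+m]$ is tight. Otherwise $w_{k+m}\ge e^{m/\sqrt T}w_k\ge8d^2w_k$, and Lemma A.1 would give $\|Q_{k+m}\|_1\ge4d^2w_kU_k\ge2\|Q_k\|_1$.

Let $t_0$ be tight. We claim that $b_t\ge b_{t_0}/2$ until the next tight round. Fix $i$ with $b_{t_0,i}=2\mu>0$, so that $u_{t,i}\ge2\mu$ for $t\ge t_0$. If $b_{t-1,i}\ge\mu$, then

$$q_{t-1,i}=u_{t-1,i}-(1-\rho_{t-1})b_{t-1,i}\le u_{t,i}-(1-\rho_{t-1})\mu.$$

If round $t$ is not tight, it follows that

$$b_{t,i}\ge2\rho_t\mu+(1-\rho_t)(1-\rho_{t-1})\mu\ge\mu.$$

The last inequality is equivalent to $\sqrt t-\sqrt{t-1}\le1$. This proves the claim. Hence

$$\rho_t\|b_t\|_1\ge16\Lambda^2U_N/T\qquad\text{for }k+m\le t\le N.\tag{6}$$

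On the other hand, if $t\le N$ and $b_{t,i}>0$, then $q_{t,i}\le u_{N,i}$, and so

$$\ln\frac{Q_{t,i}}{Q_{t-1,i}}\ge1-\frac{Q_{t-1,i}}{Q_{t,i}}=\frac{\rho_tb_{t,i}}{q_{t,i}}\ge\frac{\rho_tb_{t,i}}{u_{N,i}}.$$

Also $Q_{N,i}<2\|Q_k\|_1\le4d^2Q_{k,i}$. Summing over $t$ and $i$ gives

$$\sum_{t=k+1}^N\rho_t\|b_t\|_1\le U_N\ln(4d^2)\le2\Lambda U_N.$$

With (6), this yields $N-k+1\le m+T/(8\Lambda)<T/(4\Lambda)$, a contradiction. ∎

### A.2 Weighted Regret on Intervals

Let $e_t=\sigma\,\mathbb E_t\|a_t-a_{t-1}\|_1$. The next lemma bounds the noise by the distances that the analysis is controlling, an idea also used by Harvey et al. (2019).

**Lemma A.3** *With probability at least $1-p$, we have $\sum_{t\in\mathcal T}e_t\le2G\ell$, and the following hold for every $[k,N]\subseteq\mathcal T$, with $W=\sum_{t=k}^Nw_t$.*

*(i) If $F_t\ge F_k$ on $[k,N]$, then $\sum_{t=k}^Nw_t(F_t-F_k)\le C\gamma W$.*

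*(ii) If $U_k\ge G$, then $\sum_{t=k}^Nw_tF_t\le C\gamma W+C\ell\|Q_k\|_1$.*

*Proof.* **Clipping.** Let $\hat g_t=q_tg_t/H_t$. Then $x_{t+1}=\Pi(x_t-\hat g_t/q_t)$ and $|\hat g_t|=\min(|g_t|,\rho_tq_t)$. Moreover,

$$|g_t-\hat g_t|\le\rho_t(a_t-q_t)_+\le\rho_t(a_t-a_{t-1})+\rho_tb_t.$$

Thus, for $t\in\mathcal T$,

$$\sum_i\hat g_{t,i}^2/q_{t,i}\le\sigma G,\qquad\|\mathbb E_t(g_t-\hat g_t)\|_1\le e_t+C\gamma.\tag{7}$$

The variables $Z_t=\|a_t-a_{t-1}\|_1/A$ are nonnegative and sum to at most 1. Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\sum_t(\mathbb E_tZ_t/2-Z_t)$ has mean at most 1. By Markov's inequality, $\sum_te_t\le2G(1+\ln(2/p))\le2G\ell$ with probability at least $1-p/2$.

**Noise.** Fix $k\in\mathcal T$ and $z\in\{x_k,x^*\}$. For $t\ge k$, put

$$\Phi_t=\tfrac12\|x_t-z\|_{Q_t}^2,\qquad\xi_t=w_t\langle\mathbb E_t\hat g_t-\hat g_t,\;x_t-z\rangle.$$

By (7) and Cauchy–Schwarz, $|w_t\langle\hat g_t,x_t-z\rangle|^2\le2w_t\sigma G\Phi_t$. Hoeffding's lemma therefore gives $\mathbb E_te^{\mu\xi_t}\le\exp(\mu^2\sigma Gw_t\Phi_t)$ for any $\mu>0$ determined before round $k$. By Ville's inequality, except with probability $e^{-2\ell}$,

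$$\sum_{t=k}^n\xi_t\le\mu\sigma G\sum_{t=k}^nw_t\Phi_t+\frac{2\ell}\mu\qquad\text{for all }n\in[k,T].$$

Take a union bound over $k$, $z$ and $\mu=(2^{j+1}w_k\sigma G)^{-1}$ for $0\le j\le T$. The total failure probability is at most $4T^2e^{-2\ell}\le p/2$.

Since $w_t\le2w_{t-1}$ on $\mathcal T$, every interval $[k,N]$ admits such a $j$ with $W\le2^jw_k\le2W$. Writing $\bar\Phi=\max_{k\le t\le N}\Phi_t$, we obtain

$$\sum_{t=k}^n\xi_t\le\bar\Phi/2+8\ell\sigma GW\qquad(k\le n\le N).\tag{8}$$

**Telescoping.** Let $\Phi'_t=\frac12\|x_{t+1}-z\|^2_{Q_t}$. The projection is nonexpansive in each coordinate, so (2) and (7) give

$$\Phi'_t+w_t\big(f(x_t)-f(z)\big)\le\Phi_t+\xi_t+w_te_t\|x_t-z\|_\infty+C\gamma w_t.$$

By (5), $\Phi_{t+1}\le\Phi'_t+C\gamma w_{t+1}$ for $t<N$.

Take $z=x_k$ in case (i) and $z=x^*$ in case (ii). In both cases $f(x_t)\ge f(z)$ on $[k,N]$. Summing and using (8), we find that $\bar\Phi$ and $\sum_{t=k}^Nw_t(f(x_t)-f(z))$ are each at most $Y+\bar\Phi/2$, where

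$$Y=\Phi_k+\sum_{t=k}^Nw_te_t\|x_t-z\|_\infty+C\gamma W.$$

Both are therefore at most $2Y$.

**The bias term.** For $0\le j\le\min(t-k,1/\sigma)$, we have $w_{t-j}\ge(1-\sigma)^jw_t\ge w_t/4$. Consequently,

$$w_t\min\big(1,\sigma(t-k+1)\big)\le4\sigma W.\tag{9}$$

In case (i), $\Phi_k=0$ and $\|x_t-z\|_\infty\le\min(1,\sigma(t-k))$. So the sum in $Y$ is at most $8\ell\sigma GW$.

In case (ii), (9) handles the rounds with $t-k\ge1/\sigma$. The remaining rounds have $w_t\le4w_k$ and contribute at most $8\ell w_kG$. This is at most $16\ell\|Q_k\|_1$ by Lemma A.1. Finally, $\Phi_k\le\|Q_k\|_1/2$. ∎

### A.3 Proof of Theorem 4.1

Work on the event of Lemma A.3. For $t-1,t\in\mathcal T$, convexity gives

$$F_t-F_{t-1}\le\sigma\|\mathbb E_tg_t\|_1\le\sigma G.\tag{10}$$

Let $k_0$ be the first $t\in\mathcal T$ with $U_t\ge G$, or $k_0=T$ if there is none. We first show that

$$\min_{k_0\le t\le T}F_t\le C\ell\gamma.\tag{11}$$

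*Case $k_0\le3T/4$.* On $[k_0,T]$, the nondecreasing sequence $U_t$ lies in $[G,2A]$. It visits at most $1+\log_2\sqrt{2T}\le\Lambda$ dyadic ranges. Hence Lemma A.2 applies to some $[k,N]\subseteq[k_0,T]$. By (5),

$$\|Q_k\|_1\le\|Q_N\|_1-\|Q_k\|_1\le C\gamma W.$$

Lemma A.3(ii) now gives (11).

*Case $k_0>3T/4$.* For $t\in\mathcal T$ with $t<k_0$,

$$F_t\le\|\mathbb E_tg_t\|_1\le\sigma\,\mathbb E_t\|a_t\|_1\le\sigma G+e_t.$$

Among the $\lceil1/\sigma\rceil$ rounds just before $k_0$, one has $e_t\le2\ell\sigma G$, and hence $F_t\le3\ell\sigma G$. By (10), $F$ rises by at most $2\sigma G+2\ell\sigma G$ from that round to $k_0-1$, and by at most $\sigma G$ in the next step. Thus $F_{k_0}\le C\gamma$, which proves (11).

If $k_0=T$, we are done. Otherwise $U_t\ge G$ on $[k_0,T]$. Lemma A.1 and $Q_t\le Q_T$ then give $w_t\le(8d^2/\sigma)w_T$ on this interval. Proposition 3.1 applies with parameter $C\gamma$, by Lemma A.3(i) and (10). Its logarithmic factor is $O(\Lambda)$, so $F_T\le C\ell\gamma$. ∎

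### A.4 Proof of Corollary 4.1

For the first part, take $A_i=\varepsilon+\sqrt\tau G_i$ and $p=1/(2T)$. On the failure event, use $F_T\le A/\sqrt T$.

In the second part the run is deterministic, so we may take $A_i=a_{T,i}$ and $p=1/2$. Applying Theorem 4.1 at each $t\le T$ gives $tF_t\le C\Lambda^3A$. Hence $A_i\le\varepsilon+\sqrt{2CM_i\Lambda^3A}$. Summing over $i$ and solving for $A$ yields

$$A\le2d\varepsilon+2C\Lambda^3\Big(\sum_i\sqrt{M_i}\Big)^2.$$

Substituting into (4) completes the proof. ∎

## B Proof of Theorem 5.1

We choose gradients in response to the design, and afterwards fit a maximum of affine functions to them. This is the resisting-oracle method of Nemirovski & Yudin (1983). The repeated halving below resembles adversaries for online covering (Alon et al., 2003). Notation in this appendix is independent of Appendix A, and all estimates assume that $\lambda_0$ is large enough.

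### B.1 Parameters and Stopping Rules

Set

$$s=1/B,\qquad J=4\log_2\lambda,\qquad K=2^{13}J^4,\qquad \pi=s\lambda^{-5},$$
$$\nu=2J\pi,\qquad\theta_j=2^jJ\lambda^2,\qquad n=\theta_J=J\lambda^6.$$

We use $N=4\lceil\log_2(n+1)\rceil$ *clock* coordinates. For each $0\le j<J$ and $0\le m<n/\theta_j$, we also use a *cell* $(j,m)$ of $2^{KJ}$ further coordinates. There are fewer than $2\lambda^4$ cells. If $d_0$ is the total number of cell coordinates, then $\ln(N+d_0)=O(\ln^5\lambda)$, so they all fit in dimension $d$. Gradient entries that we do not specify are zero.

The gradients vanish through round $\lceil T/2\rceil$. The construction then takes $O(\lambda^6\ln\lambda)\le\lambda^7/4$ rounds, and so ends before round $T$. We stop early at the first of these events.

- **Overflow:** the design chooses $H_t$ with $\|H_t\|_1>B$.
- **Jump:** a coordinate of the iterate exceeds all of its earlier values by at least $2\lambda s$.

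Until then, all coordinates are at most $2\lambda s\cdot\lambda^7/4\le1/2$, so the upper faces of the box play no role. The statements below concern the rounds before stopping.

### B.2 The Clock

Let $\eta=1/(8N)$, $\eta'=\eta^2/(2\lambda)$ and $\kappa=\eta\eta's$.

We prepare the clock coordinates one at a time. Give coordinate $i$ the gradient $-\eta$ once, and then $+\eta$ until it returns to 0. Since there is no jump, $H_{t,i}>\eta/(2\lambda s)$ from then on. Since $H_{t,i}\le B$, the return takes at most $2\lambda/\eta$ rounds.

Next, shift time so that the following rounds are numbered $-1,0,\dots,n$. Choose distinct sets $S_0,\dots,S_n$ of $N/4$ clock coordinates, with consecutive sets disjoint. For example, encode $t$ in binary with two coordinates per digit, using separate banks for even and odd $t$. Put $S_{-1}=S_{n+1}=\emptyset$. In round $t$, give gradient $+\eta$ to $S_t$ and $-\eta'$ to $S_{t+1}$.

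The gradient $-\eta'$ raises a coordinate from 0 to a height in $[\eta's,\eta s]$. The following gradient $+\eta$ returns it to 0. Thus, for $0\le t\le n$,

$$\eta x_{t,i}\ge\kappa\ \text{ for }i\in S_t,\qquad x_{t,i}=0\ \text{ for all other clock coordinates.}\tag{12}$$

### B.3 The Cells

In round $-1$, give every cell coordinate the gradient $-1/(8d_0)$. Since there is no jump, these coordinates satisfy

$$0\le x_{0,i}<2\lambda s,\qquad H_{t,i}\ge B/(16d_0\lambda)\quad(t\ge-1).\tag{13}$$

Consider cell $(j,m)$ and write $\theta=\theta_j$. Its *charging period* is $[m\theta,(m+1)\theta)$. Its *holding period* is $[(m+1)\theta,(m+2)\theta)$, truncated after round $n$.

The charging period has $J$ stages $r=0,\dots,J-1$, each of $\theta/J$ rounds. Stage $r$ has speed $v_r=2^r\sqrt{\pi/B}$. We maintain an active set $V$, initially the whole cell. In round $t$ of stage $r$, we do the following.

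1. While $\sum_{i\in V}H_{t-1,i}>\pi/v_r^2$, discard the half of $V$ with the largest values of $H_{t-1,i}$. As soon as $K$ halves have been discarded in this stage, declare the cell *charged* and give it no more charging gradients.
2. If the cell is not charged, give each $i\in V$ the gradient $-v_rH_{t-1,i}$.

There are at most $KJ$ halvings, so $V$ stays nonempty.

Suppose the cell becomes charged in round $t$. Let $W$ be the union of the $K$ halves discarded in that stage, and let $M=\sum_{i\in W}H_{t-1,i}$. Throughout the holding period, give each $i\in W$ the constant gradient

$$P_i=\sqrt{\pi/M}\;H_{t-1,i}.$$

**Lemma B.1** *Let $y_t$ be the restriction of $g_t$ to one cell, and let $\zeta_u=x_{u+1}-x_u$. For $t,u\ge0$, the following hold.*

*(i) $\sum_iy_{t,i}^2/H_{t-1,i}\le\pi$. Moreover, $\langle y_t,\zeta_u\rangle\le\pi$ if $u\ge t$, and $\langle y_t,\zeta_u\rangle\ge-\pi$ if $u<t$.*

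*(ii) The cell is charged by the end of its charging period $I$. For $t$ in its holding period, $\sum_{u\in I}\langle y_t,\zeta_u\rangle\ge8\nu\theta$.*

*(iii) $\sum_i\max_{0\le u\le t}y_{u,i}^2/H_{t-1,i}\le(KJ+2)\pi$.*

*Proof.* (i) The first inequality follows from the construction and monotonicity. For $u\ge t$, Cauchy–Schwarz and monotonicity give

$$|\langle y_t,\zeta_u\rangle|\le\sum_i|y_{t,i}y_{u,i}|/H_{u,i}\le\pi.$$

Now let $u<t$. If $t$ is a charging round of stage $r$, then $\|y_t\|_1\le\pi/v_r$, and $0\le\zeta_{u,i}\le v_r$ on the cell. If $t$ is a holding round, then a charging step contributes a nonnegative amount, and a holding step contributes at least $-\sum_iP_i^2/H_{u,i}\ge-\pi$.

(ii) By (13), a coordinate that is active throughout stage $r$ advances by

$$v_r\sum_{t\text{ in stage }r}\frac{H_{t-1,i}}{H_{t,i}}\ \ge\ v_r\Big(\frac\theta J-\ln(16d_0\lambda)\Big)\ \ge\ \frac{v_r\theta}{2J}.\tag{14}$$

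Here we used $z\ge1+\ln z$ and $\theta/J\ge\lambda^2$. Since $v_{J-1}=s\lambda^{3/2}/2\ge4\lambda s$, completing the last stage would cause a jump. So the cell is charged in some stage $r$. We have $r\ge1$, because $\pi/v_0^2=B$ and nothing is discarded in stage 0.

Each half discarded in stage $r$ carries at least half of the active sum, so $M\ge K\pi/(2v_r^2)$. Every coordinate of $W$ was active throughout stage $r-1$. By (14),

$$\sum_{u\in I}\langle P,\zeta_u\rangle\ge\sqrt{\pi M}\,\frac{v_r\theta}{4J}\ge\frac{\pi\theta\sqrt{K/2}}{4J}=16J\pi\theta=8\nu\theta.$$

(iii) The discarded halves and the current active set partition the cell into at most $KJ+1$ parts. On each coordinate, the charging gradients are nondecreasing in magnitude until they cease. All coordinates of one part therefore attain their largest charging gradient in the same round. By (i), each part contributes at most $\pi$, and the holding gradient contributes at most $\pi$ more. ∎

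**Normalization.** By (iii), Cauchy–Schwarz and $\|H_{t-1}\|_1\le B$, the cell gradients in rounds $0,\dots,t$ satisfy

$$\sum_i\max_{u}|g_{u,i}|\le\sqrt{2\lambda^4(KJ+2)\pi B}=\sqrt{2(KJ+2)/\lambda}\le1/4.$$

This includes the gradient that triggers a stop, since only $H_{t-1}$ was used. The clock contributes $1/8$, and so do the cell gradients of round $-1$. The whole sequence therefore satisfies

$$\sum_i\max_t|g_{t,i}|\le1/2.\tag{15}$$

### B.4 Fitting a Convex Function

Let $\phi(x)=\eta\sum_{i\in\text{clock}}x_i$. Define

$$F_t=\begin{cases}\phi(x_t),&t<0,\\ \phi(x_t)-\kappa/2+\nu t,&t\ge0,\end{cases}\qquad\quad\psi_t(x)=F_t+\langle g_t,x-x_t\rangle.$$

By (12), every $F_t$ is nonnegative.

**Lemma B.2** *For all rounds $k$ and $t$, we have $\psi_t(x_k)\le F_k$.*

*Proof.* **Rounds $t<0$.** Either $\psi_t\le0$ on $\mathcal X$, or $\psi_t(x)=\eta x_i$ for a single clock coordinate $i$. Thus $\psi_t(x_k)\le\phi(x_k)$ for $k<0$. For $k\ge0$, (12) and $|S_k|\ge2$ give $\psi_t(x_k)\le\phi(x_k)-\kappa\le F_k$.

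**Rounds $t\ge0$.** Let $Y_t$ be the restriction of $g_t$ to all cells, and put $D(k,t)=\langle Y_t,x_t-x_k\rangle$. We first prove that

$$D(k,t)\ge\nu(t-k)-4\nu\theta_0\qquad\text{for }k\ge0.\tag{16}$$

At most $2J$ cells receive a gradient in any round, so Lemma B.1(i) gives $D(k,t)\ge-\nu|t-k|$. This proves (16) whenever $t-k<2\theta_0$, including all $k\ge t$.

Otherwise, choose $j<J$ with $2\theta_j\le t-k<4\theta_j$. Some cell of level $j$ is holding at time $t$, and its whole charging period lies in $[k,t)$. Parts (i) and (ii) of Lemma B.1 give

$$D(k,t)\ge8\nu\theta_j-\nu(t-k)\ge\nu(t-k).$$

This proves (16).

For $k<0$, the cell coordinates of $x_k$ vanish. Cauchy–Schwarz gives $\|Y_t\|_1\le\sqrt{\nu B}$, so by (13) and (16),

$$D(k,t)\ge D(0,t)-2\lambda s\sqrt{\nu B}\ge\nu t-4\nu\theta_0-2\lambda s\sqrt{\nu B}.\tag{17}$$

The two error terms sum to $O(s\lambda^{-3/2}\ln\lambda)$, while $\kappa=\Omega(s\lambda^{-1}\ln^{-3}\lambda)$. Their sum is therefore at most $\kappa/2$.

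Finally, the form of the clock gradient gives

$$\psi_t(x_k)\le\eta\sum_{i\in S_t}x_{k,i}-\kappa/2+\nu t-D(k,t).$$

For $k<0$, the first term is at most $\phi(x_k)$, and (17) completes the proof. For $k\ge0$ with $k\ne t$, the set $S_k\setminus S_t$ is nonempty. The first term is then at most $\phi(x_k)-\kappa$, and (16) completes the proof. The case $k=t$ is an equality. ∎

### B.5 The Three Outcomes

**The construction reaches round $n$.** Let $f=\max(0,\max_t\psi_t)$. By Lemma B.2, $f(x_t)=F_t$ and $g_t\in\partial f(x_t)$ in every round. Also $\min f=f(0)=0$, and

$$f(x_n)\ge\nu n=2J^2\lambda s\ge\lambda/B.$$

Together with (15), this gives (a).

**A jump occurs.** Suppose it occurs at the iterate $x_{t^*}$, in coordinate $i$. Let $z=\max_{t<t^*}x_{t,i}$ and

$$f(x)=\max\Big(0,\ \max_{t<t^*}\psi_t(x),\ \tfrac12(x_i-z)\Big).$$

The last piece is nonpositive at all earlier iterates, so their values and subgradients are as before. We have $\min f=0$ and $f(x_{t^*})\ge\lambda s$. The new slope adds at most $1/2$ to (15). This gives (a).

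**An overflow occurs.** Return to the original numbering of rounds, and use zero gradients through round $T$. By monotonicity, $\|H_T\|_1>B$. Let $x^*$ be a vertex of $\mathcal X$ at distance at least $1/2$ from $x_{T+1}$ in every coordinate. After round $T$, use the linear loss $f(x)=\langle g,x\rangle$ that is minimized at $x^*$ and has

$$|g_i|=\frac{B\,H_{T,i}}{8T\,\|H_T\|_1}.$$

Since $\|g\|_1=B/(8T)\le1/8$, the sequence is normalized. Each coordinate now moves by at most $1/(8T)$ per round. Hence, for $T<t\le3T$,

$$f(x_t)-f(x^*)\ge\|g\|_1/4=B/(32T).$$

These $2T$ rounds contribute at least $B/16$ to the regret against $x^*$. At most $\lambda^7/4$ earlier gradients are nonzero, so by (15) the earlier rounds contribute at least $-\lambda^7/8\ge-B/32$. This gives (b). ∎
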